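\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\expt}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\BSAD}{\mathsf{BSAD}}
\newcommand{\gap}{\overline{\Delta}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cE}{\mathcal{E}}

\title{Batched Sequential Action Dueling:\\ A Short Proof of the Instance-Dependent Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Wei and Ying (2024) introduced $\BSAD$, a model-free algorithm that identifies an optimal policy from comparisons of trajectory batches, and stated an instance-dependent bound on its sample complexity. We give a short, self-contained proof. It rests on three elementary facts: the two upper confidence bounds of a duel add up to one plus twice the radius, the Q-learning update telescopes, and a logarithmic transform of the probability of reaching a state concentrates by Markov's inequality. The theorem as printed needs two corrections, and we show by counterexample that both are necessary. A state that has passed its stopping test must stay resolved, and the bound needs an additive term when the horizon $H$ exceeds $4A^2M$, where $A$ is the number of actions and $M$ is the batch size. The same proof shows that deleting the square root from the exploration bonus restores the stated bound for every horizon and every admissible batch size.
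\end{abstract}

\section{Introduction}

In reinforcement learning from human feedback (RLHF), the learner sees no rewards and is only told which of two behaviors is better. Most algorithms fit a reward model to these answers. \citet{zwy} avoid this step. Their algorithm, Batched Sequential Action Dueling ($\BSAD$), works backward through the horizon. It uses reward-free Q-learning to reach the states of the current step, and it runs a dueling bandit at each of them. Their main theorem states that, with probability $1-\cO(\delta)$, it returns the optimal policy within
\begin{equation}\label{eq:target}
K=\tO\left(\sum_{h=1}^H\frac{SA^3h^2M\log(1/\delta)}{\min_{s,a}\max_\pi\,[\gap_h^M(s,a)\,p_h^\pi(s)]^2}\right)
\end{equation}
episodes.\footnote{As in their analysis, $\tO$ hides powers of the logarithm of the expression inside it. This includes $\log\log(1/\delta)$ but not $\log(1/\delta)$.} Here $\gap_h^M$ is a preference gap and $p_h^\pi$ is a visitation probability. Their proof, the only one we know of, goes through seven lemmas.

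\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Task & \citet{zwy} & This paper\\
\midrule
Good event & backward decomposition, all action pairs & one union bound, optimal action only\\
Counting duels & four cases & one identity\\
Optimism & Azuma's inequality for learned values & Markov's inequality for a fixed function\\
Summing the values & quoted weight estimates, double sums & one telescoping sum\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab:comp}
\end{table}

\textbf{Contributions:} We prove the theorem from three short lemmas (Table~\ref{tab:comp}). The proof uses only the inequalities of Hoeffding, Jensen and Markov, and it quotes no result on bandits or reinforcement learning. It consists of the end of Section~\ref{sec:results} and Appendix~\ref{app:proof}. It also covers smaller exploration bonuses at no extra cost, and the smallest of these improves the factor $(h/p)^2$ to $h/p$.

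\textbf{Comparison to \citep{zwy}:} Read literally, their theorem is false, so we prove it in a corrected form.
(i) Their text gives each state its own stopping rule, and their proof bounds the time until that rule first fires. Their pseudocode instead asks all the rules to hold in the same episode. We follow the per-state reading. Under the other reading, \eqref{eq:target} fails (Proposition~\ref{prop:stop}).
(ii) With their bonus, we obtain exactly \eqref{eq:target} whenever $H\le4A^2M$. For longer horizons an extra term appears, and it cannot be dropped (Proposition~\ref{prop:horizon}). With the square of their bonus, we obtain \eqref{eq:target} with no restriction.
The counterexamples play no part in the proof of the theorem. Appendix~\ref{app:related} discusses earlier work and credits the ideas we borrow.

\section{Preliminaries}

\textbf{Episodic MDP:} There are $S$ states, $A\ge2$ actions and $H$ steps. An episode starts at $s_1\sim\mu_0$ and moves by $s_{h+1}\sim P_h(\cdot|s_h,a_h)$. Both $\mu_0$ and $P$ are unknown. A policy $\pi$ assigns an action $\pi_h(s)$ to each step and state.

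\textbf{Trajectory Reward Model:} An unknown function $f$ gives each partial trajectory $\tau_{h:H}=(s_h,a_h,\dots,s_H,a_H)$ a reward in $[0,D]$. It need not be additive. Let $V_h^\pi(s)=\expt^\pi[f(\tau_{h:H})\mid s_h=s]$. We keep the assumption of \citet{zwy}.

\begin{assumption}\label{ass}
One deterministic policy $\pi^*$ maximizes $V_h^\pi(s)$ for all $(h,s)$, and the optimal action at each $(h,s)$ is unique.
\end{assumption}

\textbf{Human Feedback:} Given two batches of $M$ partial trajectories, an oracle names the one with the larger total reward. It may break ties arbitrarily.

\textbf{Problem Formulation:} Given $\delta\in(0,1/2]$, the learner must output $\pi^*$ with probability at least $1-\delta$, using few episodes.

\section{Main Results for Episodic MDPs}

The bound depends on the instance through two quantities.

\begin{definition}[Probability Gap]\label{def:gap}
Let $a\ne\pi_h^*(s)$. From $(h,s)$, draw $M$ trajectories that follow $\pi^*$ and $M$ that play $a$ and then follow $\pi^*$, all independently. The probability that the first batch has strictly larger total reward is $\frac12+\gap_h^M(s,a)$. We write $\gap_h(s)=\min_{a\ne\pi_h^*(s)}\gap_h^M(s,a)$, and call $\pi_h^*(s)$ the Condorcet winner if $\gap_h(s)>0$.
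\end{definition}

\begin{definition}[State Visitation Probability]
Let $p_h^\pi(s)=\prob^\pi(s_h=s)$ and $p_h(s)=\max_\pi p_h^\pi(s)$.
\end{definition}

As in \citet{zwy}, every $p_h(s)$ is assumed positive. The denominator in \eqref{eq:target} equals $\min_s[\gap_h(s)p_h(s)]^2$.

\subsection{Algorithm for Episodic RLHF}

$\BSAD$ runs in phases $l=H,\dots,1$, and phase $l$ determines $\hat\pi_l$. All counters, including the episode index $k$, restart in each phase. Fix a constant $c\ge2$ and an exponent $\theta\in[\frac12,1]$. In episode $k$, put
\[
\iota_k=c\log\frac{SAHk}{\delta},\qquad \alpha_t=\frac{H+1}{H+t},\qquad \beta_t=\Big(\frac{H\iota_k}{t}\Big)^{\theta}.
\]
The original algorithm has $\theta=\frac12$.\footnote{We read the misprints of the original pseudocode as its analysis does. An action is not compared with itself, duel counts are symmetric, both batches have size $M$, and the value at step $l$ is the clipped bonus $\beta_t$.}

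\textbf{Reward-free Exploration:} Each phase starts with $J_h(s,a)=1$ for $h<l$. At a step $h<l$, the learner plays an action $a_h$ maximizing $J_h(s_h,\cdot)$. If this is the $t$-th use of $(h,s_h,a_h)$, it updates
\begin{equation}\label{eq:update}
J_h(s_h,a_h)\leftarrow(1-\alpha_t)J_h(s_h,a_h)+\alpha_t\,[W_{h+1}(s_{h+1})+2\beta_t].
\end{equation}
We call the term in brackets the \emph{target}. For $h<l$, $W_h(s)=\min\{1,\max_aJ_h(s,a)\}$. At the $t$-th visit to $(l,s)$, $W_l(s)=\min\{1,\beta_t\}$.

\textbf{Backward Action Dueling:} Each state at step $l$ keeps its own statistics. For $a\ne a'$, let $N(a,a')$ be the number of their completed duels there. Let $\hat\sigma(a,a')$ be the fraction won by $a$, or $\frac12$ if there were none. Put
\[
b(a,a')=\sqrt{\iota_k/\max\{N(a,a'),1\}},\qquad u(a,a')=\hat\sigma(a,a')+b(a,a').
\]
The visits to the state are cut into blocks of $2M$, and each block is one duel.
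\begin{enumerate}
\item At the first visit, a \emph{champion} $\hat a$ is drawn uniformly from the \emph{eligible} actions, those with $u(\hat a,a)\ge\frac12$ for all $a\ne\hat a$. (If there are none, it is arbitrary.) It is played for $M$ visits.
\item At visit $M+1$, a \emph{challenger} $\tilde a\ne\hat a$ maximizing $u(\cdot,\hat a)$ is chosen. It is played for $M$ visits.
\item All these episodes follow $\hat\pi$ after step $l$. At the end of the block, the oracle compares the two batches of trajectories $\tau_{l:H}$.
\end{enumerate}

\textbf{Stopping Rule:} At the end of an episode, action $a$ \emph{passes} at $s$ if $\hat\sigma(a,a')-b(a,a')\ge\frac12$ for all $a'\ne a$. Equivalently, $u(a',a)\le\frac12$ for all $a'\ne a$. The first time an action passes at $s$, it becomes $\hat\pi_l(s)$, and $s$ is \emph{resolved} from then on. Sampling continues as before, and the phase ends when all states are resolved.

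\subsection{Theoretical Results}\label{sec:results}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $M$ be such that $\pi_h^*(s)$ is the Condorcet winner at every $(h,s)$. With probability at least $1-\delta$, $\BSAD$ returns $\pi^*$ within
\begin{equation}\label{eq:main}
K=\tO\left(\sum_{h=1}^H\max_s\;SA\left(\frac{A^2M}{\gap_h(s)^2}+H\right)\left(\frac{h}{p_h(s)}\right)^{1/\theta}\log\frac1\delta\right)
\end{equation}
episodes. In particular, \eqref{eq:target} holds (i) for $\theta=\frac12$ whenever $H\le4A^2M$, and (ii) for $\theta=1$ always.
\end{theorem}

For cumulative rewards, the condition in (i) holds at the batch size $M\ge D^2/\Delta_{\min}^2$ recommended by \citet[Lemma 1]{zwy}, where $\Delta_{\min}$ is the smallest value gap. A policy that errs at every step loses at least $H\Delta_{\min}$, so $D\ge H\Delta_{\min}$ and $M\ge H^2$.

\textbf{Proof Roadmap:} We define one event $\cE$ in terms of samples drawn before the algorithm starts. On $\cE$ the argument is deterministic: an unresolved state has had few visits, and no state can have few visits for long. The three lemmas are proved in Appendix~\ref{app:proof}. We write $\Lambda=1+\log K$. Since $SAH/\delta\ge4$, we have $1\le\iota_1\le\iota_K\le\Lambda\iota_1$, and $\iota_t/t$ decreases in $t$.

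\begin{lemma}\label{lem:event}
The event $\cE$ defined by \eqref{eq:E1}--\eqref{eq:E3} has probability at least $1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:duel}
Suppose that $\cE$ holds and $\hat\pi_h=\pi_h^*$ for all $h>l$. Then in phase $l$ only $\pi_l^*(z)$ can pass at a state $z$. If $z$ is unresolved after $K$ episodes, then $(l,z)$ has had at most $5A^2M\iota_K/\gap_l(z)^2$ visits.
\end{lemma}

\begin{lemma}\label{lem:cover}
Suppose that $\cE$ holds and $m\ge H\iota_K$. If $(l,z)$ has had at most $m$ visits after $K$ episodes of phase $l$, then $K\le33^2\Lambda^3SAm\,(l/p_l(z))^{1/\theta}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\cE$, and suppose that phases $H,\dots,l+1$ have ended with the correct actions. If some state $z$ is unresolved after $K$ episodes of phase $l$, then by Lemma~\ref{lem:duel} we may take $m=\iota_K(5A^2M/\gap_l(z)^2+H)$ in Lemma~\ref{lem:cover}. This gives
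\[
K\le33^2(1+\log K)^4X_l,\qquad X_l=\max_s\,SA\iota_1\Big(\frac{5A^2M}{\gap_l(s)^2}+H\Big)\Big(\frac{l}{p_l(s)}\Big)^{1/\theta}.
\]
So phase $l$ ends within $\cO(X_l\log^4X_l)$ episodes, and $\hat\pi_l=\pi_l^*$ by Lemma~\ref{lem:duel}. Induction on $l$ and summation give \eqref{eq:main}.

For (i), $\gap_h(s)\le\frac12$ implies $H\le A^2M/\gap_h(s)^2$. For (ii), the term containing $M$ is within \eqref{eq:target} because $h/p_h(s)\ge1$. For the other term, put $y_h=\max_sh/p_h(s)\ge h$. Then $H^3\le3\sum_hy_h^2$, so $\sum_hHy_h\le\frac12\sum_h(H^2+y_h^2)\le2\sum_hy_h^2$.
\end{proof}

\section{Necessity of the Two Corrections}

In this section $\theta=\frac12$. The proofs are in Appendix~\ref{app:counter}. We say that the stopping rule is \emph{simultaneous} if a phase ends only when every state has a passing action in the same episode, and outputs those actions.

The proof of \citet[Lemma 3]{zwy} ends by replacing $\min\{1,\beta_t\}$ with $\beta_t$. This requires $t\ge H\iota_k$, which is the origin of the term $H$ in \eqref{eq:main}.

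\begin{proposition}\label{prop:horizon}
For each $H\ge3$ there is an instance with $S=3$, $A=2$, all $p_h(s)\ge\frac13$, and all gaps equal to $\frac12$ for every $M$, on which $\BSAD$ always takes $\Omega(H^4\log\frac1\delta)$ episodes under either stopping rule. On this instance \eqref{eq:target} is $\tO(H^3M\log\frac1\delta)$.
\end{proposition}

An action that has passed can fail later. So a bound on the first passing time at each state, as in \citet[Lemma 2]{zwy}, does not control the simultaneous rule.

\begin{proposition}\label{prop:stop}
There are instances with $S\to\infty$, $A=3$, $M=1$ and $\log(1/\delta)=\log^2S$ on which \eqref{eq:target} and \eqref{eq:main} are both $S^3(\log S)^{\cO(1)}$, while $\BSAD$ with the simultaneous rule returns $\pi^*$ within $S^{3.005}$ episodes with probability $o(1)$.
\end{proposition}

\section{Conclusion}

The sample complexity of $\BSAD$ follows from an identity for the duels, a telescoping sum for the exploration, and one union bound. With per-state stopping, the bound of \citet{zwy} holds for their bonus when $H\le4A^2M$, and for the square of their bonus in all cases. We do not know the exact sample complexity under the simultaneous rule.

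\appendix

\section{Related Work}\label{app:related}

\textbf{RLHF without Reward Inference:} \citet{xu} reduced preference-based RL to a dueling bandit at each state. The algorithm studied here is due to \citet{zwy}, as is the division of its analysis into a duel count and a coverage bound. \citet{zpg} later avoided reward inference by zeroth-order policy gradients, with guarantees of a different kind.

\textbf{Dueling Bandits:} The choice of champion and challenger adapts the RUCB rule of \citet{rucb}. Our proof of Lemma~\ref{lem:duel} condenses their interval-width argument and its extension by \citet{zwy} to the stopping test. \citet{saad} obtain sharper bounds for Condorcet winner identification with other algorithms. Drawing all samples in advance is a standard device \citep{ls}.

\textbf{Reward-free Exploration:} Proving coverage by bounding the sum of the exploration values from both sides is the approach of \citet[Theorem 3]{ucbzero}. The learning rate and the idea of proving optimism against a fixed function come from \citet{jin}. Identity \eqref{eq:telescope} gives their factor $1+1/H$ directly. \citet{cover} study coverage with general target counts.

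\textbf{Inverse-Count Bonuses:} Bonuses of order $1/t$ appear in the model-based algorithms of \citet{menard} and \citet{leeoh}. The quasi-optimism of the latter is the closest relative we know of our logarithmic transform. Inequality \eqref{eq:markov} is the usual exponential-moment argument behind fast rates in learning theory \citep{erven}.

\section{Proofs of Results for $\BSAD$ in Episodic MDPs}\label{app:proof}

We first define the event $\cE$.

\textbf{Samples:} For each phase $l$, draw in advance independent i.i.d.\ sequences of three kinds: the initial states $s_1^1,s_1^2,\dots$; the successors of each $(h,s,a)$ with $h<l$; and, for each $z$ and $a\ne\pi_l^*(z)$, pairs of batches from $(l,z)$ as in Definition~\ref{def:gap}. The $t$-th use of $(h,s,a)$ reads the $t$-th successor. If $\hat\pi=\pi^*$ after step $l$, the $t$-th duel between $\pi_l^*(z)$ and $a$ at $z$ reads the $t$-th pair. Everything else uses fresh randomness. This does not change the law of the run: the batches matter only through the oracle's answer, so they may be drawn at the end of their block, when both actions are known.

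\textbf{Weights:} Since $\alpha_1=1$, an entry of $J$ updated $t\ge1$ times is a convex combination of its $t$ targets, with deterministic weights $\omega_{t,1},\dots,\omega_{t,t}$. Since $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$, induction gives $\omega_{t,i}\le\alpha_t\le2H/t$.

\textbf{Potential:} For each $(l,z)$, fix a policy $\pi$ that attains $p=p_l(z)$. For $h\le l$, define
\[
\phi_h(s)=-\log\Big(1-\tfrac12\,\prob^\pi(s_l=z\mid s_h=s)\Big)\in[0,1],
\]
where the probability refers to the chain started at $(h,s)$. By the Markov property,
\begin{equation}\label{eq:harmonic}
\expt_{x\sim P_h(\cdot|s,\pi_h(s))}\,e^{-\phi_{h+1}(x)}=e^{-\phi_h(s)},\qquad \expt_{x\sim\mu_0}\,e^{-\phi_1(x)}=1-\tfrac p2\le e^{-p/2}.
\end{equation}

\textbf{Good Event:} Let $\cE$ be the event that, for all $(l,z)$ and all $t\ge1$,
\begin{align}
\sigma_t(a)&\ge\tfrac12+\gap_l(z)-\sqrt{\iota_t/t}&&\text{for all }a\ne\pi_l^*(z),\label{eq:E1}\\
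\textstyle\sum_{i\le t}\omega_{t,i}\,\phi_{h+1}(x_i)&\ge\phi_h(s)-2H\iota_t/t&&\text{for all }h<l\text{ and all }s,\label{eq:E2}\\
\textstyle\sum_{k\le t}\phi_1(s_1^k)&\ge tp/2-\iota_t.\label{eq:E3}
\end{align}
Here $\sigma_t(a)$ is the fraction of the first $t$ pairs for $(z,a)$ in which the optimal batch is strictly better, and $x_1,x_2,\dots$ are the successors of $(h,s,\pi_h(s))$.

\subsection{Proof of Lemma~\ref{lem:event}}

Let $Z_1,\dots,Z_t$ be independent with $\expt e^{-Z_i}\le e^{-\nu}$, and let $\omega_1,\dots,\omega_t\in[0,\alpha]$ sum to one. By Markov's inequality and the concavity of $y\mapsto y^{\omega_i/\alpha}$,
\begin{equation}\label{eq:markov}
\prob\Big(\sum_i\omega_iZ_i<\nu-\alpha\iota_t\Big)\le e^{\nu/\alpha-\iota_t}\prod_i\big(\expt e^{-Z_i}\big)^{\omega_i/\alpha}\le e^{-\iota_t}.
\end{equation}
By \eqref{eq:harmonic}, this applies to \eqref{eq:E2} with $\alpha=2H/t$, and to \eqref{eq:E3} with $\omega_i=\alpha=1/t$. By Hoeffding's inequality, each instance of \eqref{eq:E1} also fails with probability at most $e^{-\iota_t}$. For each $(l,z,t)$ there are at most $A+S(H-1)\le SAH$ inequalities. Since $c\ge2$ and $A\ge2$,
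\[
\prob(\cE^\complement)\le SH\cdot SAH\sum_{t\ge1}\Big(\frac{\delta}{SAHt}\Big)^2\le\delta.\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:duel}}

Write $a^*=\pi_l^*(z)$ and $\gap=\gap_l(z)$. A count never exceeds the episode index, so \eqref{eq:E1} gives, at all times,
\begin{equation}\label{eq:ucb}
u(a^*,a)\ge\tfrac12+\gap\qquad\text{for all }a\ne a^*.
\end{equation}
(Before the first duel of the pair, this holds because $b\ge1$.) Hence no $a\ne a^*$ can pass, and $a^*$ is always eligible.

Consider a moment when a challenger is chosen and $z$ is unresolved. We have
\[
u(\hat a,\tilde a)+u(\tilde a,\hat a)=1+2b(\hat a,\tilde a).
\]
Within a block, $u$ can only increase. So the first term is at least $\frac12$, because $\hat a$ was eligible. The second is at least $\frac12$, because $\hat a$ did not pass in the previous episode and $\tilde a$ maximizes $u(\cdot,\hat a)$. By \eqref{eq:ucb}, one of them is at least $\frac12+\gap$: the first if $\hat a=a^*$, and otherwise the second, as $u(\tilde a,\hat a)\ge u(a^*,\hat a)$.

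Thus $2b(\hat a,\tilde a)\ge\gap$, which gives $N(\hat a,\tilde a)\le4\iota_K/\gap^2$. Each pair therefore completes at most $5\iota_K/\gap^2$ duels. Allowing for one unfinished block, the number of visits is at most $2M\big(\binom A2\,5\iota_K/\gap^2+1\big)\le5A^2M\iota_K/\gap^2$.\qed

\subsection{Proof of Lemma~\ref{lem:cover}}

For $k\le K$ and $h\le l$, let $W_h^k$ be the value of $W_h(s_h^k)$ on arrival in episode $k$, and let $\beta_h^k$ be the bonus used at that step. We bound $\sum_kW_1^k$ from both sides. We may assume $K\ge4\iota_K/p$, since otherwise $K\le4m/p$ and we are done.

\textbf{Lower Bound:} Put $\varepsilon=(H\iota_1/m)^\theta\le1$. We show by downward induction on $h$ that $W_h^k\ge\varepsilon\phi_h(s_h^k)$ for all $k\le K$. This holds for $h=l$, because $\phi_l$ vanishes off $z$, and $z$ has at most $m$ visits.

For $h<l$, it suffices to show that $J_h(s,\pi_h(s))\ge\varepsilon\phi_h(s)$ at all times. The initial value $1$ satisfies this. Suppose the entry has been updated $t\ge1$ times, and put $\gamma=H\iota_t/t$. Its $i$-th bonus was at least $(H\iota_i/i)^\theta\ge\gamma^\theta$. If $\gamma\ge1$, the entry is therefore at least $1$. If $\gamma<1$, the induction hypothesis and \eqref{eq:E2} give
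\[
J_h(s,\pi_h(s))\ge\varepsilon\big(\phi_h(s)-2\gamma\big)+2\gamma^\theta\ge\varepsilon\phi_h(s).
\]
This completes the induction. By \eqref{eq:E3},
\begin{equation}\label{eq:lower}
\sum_kW_1^k\ge\varepsilon(Kp/2-\iota_K)\ge\varepsilon Kp/4.
\end{equation}

\textbf{Upper Bound:} Let $j_0=1,j_1,\dots,j_n$ be the successive values of one entry of $J$, and let $Y_1,\dots,Y_n$ be its targets. The update \eqref{eq:update} can be rewritten as
\begin{equation}\label{eq:telescope}
Hj_{t-1}=(H+1)Y_t+(H+t-1)j_{t-1}-(H+t)j_t.
\end{equation}
The last two terms telescope, so $\sum_tj_{t-1}\le1+(1+\frac1H)\sum_tY_t$. Sum this over the entries used at step $h$. By the greedy choice, $W_h^k$ is at most the entry used, taken before its update. Each additive $1$ is at most the first bonus of its entry. Hence
\[
\sum_kW_h^k\le\Big(1+\frac1H\Big)\sum_k\big(W_{h+1}^k+3\beta_h^k\big).
\]
Since $W_l^k\le\beta_l^k$ and $(1+1/H)^H\le e$, iterating gives
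\begin{equation}\label{eq:upper}
\sum_kW_1^k\le3e\sum_{h\le l}\sum_k\beta_h^k.
\end{equation}
At each step there are at most $SA$ counters, and their final values $n$ sum to $K$. Also $\sum_{t\le n}t^{-\theta}\le n^{1-\theta}\sum_{t\le n}t^{-1}\le\Lambda n^{1-\theta}$. By concavity, $\sum_k\beta_h^k\le\Lambda K(SAH\iota_K/K)^\theta$.

\textbf{Combining the Bounds:} Since $12e<33$, \eqref{eq:lower} and \eqref{eq:upper} give
\[
\Big(\frac{H\iota_1}{m}\Big)^\theta p\le33\,l\Lambda\Big(\frac{SAH\iota_K}{K}\Big)^\theta,\qquad\text{that is,}\qquad K\le SAm\,\frac{\iota_K}{\iota_1}\Big(\frac{33\,l\Lambda}{p}\Big)^{1/\theta}.
\]
The lemma follows from $\iota_K/\iota_1\le\Lambda$ and $1/\theta\le2$.\qed

\medskip
The proof of Theorem~\ref{thm:main} is now complete.

\section{Counterexamples to the Uncorrected Statement}\label{app:counter}

\subsection{Proof of Proposition~\ref{prop:horizon}}

Let $\mu_0$ be uniform on the states $\{1,2,3\}$. At step $1$, action $a\in\{1,2\}$ moves state $1$ to state $a$, and states $2$ and $3$ move to state $3$. After that the state never changes. A partial trajectory has reward $1$ if its first action is $1$, and reward $0$ otherwise. The gaps and visitation probabilities are then as stated.

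Consider a phase $l\ge3$ and the episodes $k\le4H(l-2)^2\iota_1$. In them every bonus satisfies $2\beta_t\ge1/(l-2)$. Each entry of $J$ is $1$ or an average of targets, so downward induction gives $W_h^k\ge(l-h)/(l-2)$ for $2\le h\le l$. In particular $W_2^k=1$. The first action tried in state $1$ at step $1$ therefore keeps a value above $1$, and the other action is never tried. So one of the states $1,2$ is not visited at step $l$, and no action passes there. Summing over $l$ proves the claim.\qed

\subsection{Proof of Proposition~\ref{prop:stop}}

We construct many rarely visited states, each of which fails the test in any given episode with probability at least $S^{-1/2}$. Throughout, $S$ is large.

\textbf{Instance:} Let $S=2\cdot3^d$, $l=d+2$, $H=l+1$, $K=\lfloor S^{3.005}\rfloor$ and $L=\iota_1$. Then $L=\Theta(\log^2S)$ and $\iota_K=(1+o(1))L$. Fix a state $s^\circ$. At each step $2\le h\le l$, let $3^{h-2}$ other states form level $h-2$ of a ternary tree. Let $U_h$ be the set of remaining states at step $h\le l$, so that $|U_h|\ge S/3$. The law $\mu_0$ puts mass $\frac12$ on $s^\circ$ and spreads the rest uniformly on $U_1$. The transitions at steps $h<l$ are as follows.
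\begin{itemize}
\item From $U_h$, and from $(1,s^\circ)$ under action $1$, the next state is uniform on $U_{h+1}$.
\item From $(1,s^\circ)$ under action $2$ or $3$, it is the root with probability $1/S$, and $s^\circ$ otherwise.
\item At later steps $s^\circ$ stays put. In the tree, the action selects a child.
\end{itemize}
At step $l$, a state that is not a leaf moves to a uniform state. A leaf $z$ moves to one of five states labeled $0,\dots,4$. Action $1$ gives label $2$. Action $2$ gives $3$ with probability $q_z$, and $0$ otherwise. Action $3$ gives $4$ with probability $\rho=S^{-0.01}$, and $1$ otherwise. A trajectory that starts at a leaf earns its final label. Any other trajectory earns $1$ if its first action is $1$, and $0$ otherwise.

Draw the $q_z$ independently and uniformly from $[\frac14,\frac12-L^{-4}]$. For every draw, action $1$ is optimal everywhere, all gaps are at least $L^{-4}$, and all $p_h(s)\ge1/(2S)$. So both bounds are $S^3(\log S)^{\cO(1)}$. We run phase $l$ for $K$ episodes, ignoring the stopping rule.

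\textbf{Leaves Are Rarely Visited:} Let $n_1$ count the episodes that play action $2$ or $3$ at $(1,s^\circ)$, and let $n_2$ count those that enter the tree. By Chernoff and union bounds, with probability $1-o(1)$ we have $n_2\le2n_1/S+S$, and each state of $U_l$ gets at most $4K/S$ visits. Then $W_l\ge\sqrt{S/K}$ on $U_l$. By averaging, the same bound holds on every $U_h$ and at $(1,s^\circ)$. The entries used in the $n_1$ episodes are used in no others, so \eqref{eq:upper} holds with $k$ restricted to those episodes. Thus
\[
n_1\sqrt{S/K}\le\big(\sqrt{n_1}+\sqrt{Sn_2}\big)L^{\cO(1)}\le\big(\sqrt{n_1}+S\big)L^{\cO(1)}.
\]
It follows that $n_1\le(K/S)L^{\cO(1)}$ and $n_2\le S^{1.005}L^{\cO(1)}$. So at least $S/4$ leaves get at most $S^{0.01}$ visits each.

Condition on such an exploration history. It is independent of the $q_z$ and of the randomness in the duels, so the leaves evolve independently. We claim that, at each of these leaves and for each $k\le K$, action $1$ fails to pass in episode $k$ with probability at least $S^{-1/2}$. Then the probability that it ever passes at all leaves at once is at most $K(1-S^{-1/2})^{S/4}=o(1)$. By averaging, some fixed choice of the $q_z$ proves the proposition.

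\textbf{Setup for the Claim:} Fix the leaf and $k$, and write $q=q_z$. Let $n\le S^{0.01}$ be the number of duels completed there by episode $k$. Draw the labels of action $2$ in advance, with one sequence for each opponent. Let $G$ be the event that, in both sequences and for all $i\le n$, the frequency of label $3$ among the first $i$ terms is within $0.1\sqrt{L/i}$ of $q$. By Hoeffding's inequality, $G$ fails with probability $S^{-\omega(1)}$ for every $q$.

Suppose first that $n\le L^8$. With probability at least $L^{-4}$ we have $q\ge\frac12-2L^{-4}$. Then on $G$, $u(2,1)\ge q+0.9L^{-3.5}>\frac12$, and the claim holds.

Now let $n>L^8$. Let $\iota$ be the value of the logarithmic factor when the challenger of duel $n-4$ is chosen. Put
\[
r=\lceil4\iota\rceil+1,\qquad\lambda=\sqrt{\iota/r}=\tfrac12-\Theta(1/L),\qquad g(i)=i\lambda-\sqrt{\iota i}.
\]
Condition on $|q-\lambda+\sqrt{\iota/n}|\le1/n$, so that $q=\frac12-\Theta(1/L)$. Condition also on action $3$, if played, giving label $1$ in duels $1,\dots,n-4$ and label $4$ in the last four. Together these events have probability $\Omega(\rho^4/n)$. The following statements about the run hold on $G$, up to the first win of action $3$ over action $1$.

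\textbf{Duels between Actions 2 and 3 Stop Early:} In the first $L^2$ duels, action $2$ is eligible, since $u(2,\cdot)\ge q+0.9L^{-1/2}>\frac12$. So it is champion at least $L^2/4$ times, except with probability $S^{-\omega(1)}$, and we add this requirement to $G$. Whenever $N(2,3)<2L$ and $N(1,2)\ge100L$, we have $u(3,2)>0.7>u(1,2)$. Hence $N(2,3)\ge2L$ after these duels, and from then on $u(2,3)<1.3$. If action $3$ is eligible then $u(1,3)\ge\frac32$, so from then on, as champion, it meets action $1$. Action $2$ is ineligible once $N(1,2)$ or $N(2,3)$ reaches $L^4$. Thus $N(2,3)\le L^4+1$.

If $N(1,3)=r$ during the first $n-4$ duels, then $u(3,1)\le\lambda<\frac12$. So this pair meets again only if $u(2,1)\le u(3,1)$. That cannot happen in the first $n/2$ duels, where $u(2,1)\ge q+0.9\sqrt{2L/n}>\lambda$. After $\lfloor n/2\rfloor$ duels, therefore, $N(1,2)$ has a value $i_0=n/2-\cO(L^4)$. Action $2$ is never champion again, and $N(2,3)$ no longer changes. Put $t=n-4-r-N(2,3)=n-\cO(L^4)$.

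\textbf{A Well-Timed Crossing:} Let $w_i$ be the number of wins of action $2$ in its first $i$ duels with action $1$. When $N(1,2)=i\ge r$, $N(1,3)=r$ and the logarithmic factor is $\iota'$,
\begin{equation}\label{eq:cross}
u(2,1)-u(3,1)=\big(w_i-\sqrt{\iota'/\iota}\;g(i)\big)/i,\qquad g(i)\ge0.
\end{equation}
Let $F$ be the event that $w_i>g(i)$ for $i_0\le i\le t$ and $w_{t+3}=w_t=\lfloor g(t)\rfloor+1$. We show that $\prob(F)=\Omega(n^{-3/2})$.

The difference $qi-g(i)=\sqrt{\iota i}\,(1-\sqrt{i/n})+\cO(1)$ is $\Omega(\sqrt{Ln})$ at $i=i_0$ and $\cO(\sqrt n)$ at $i=t$. By Kolmogorov's maximal inequality, $\max_{i\le n}|w_i-qi|\le\sqrt n$ with probability at least $\frac34$. So with probability at least $\frac12$, the first $\lfloor n/2\rfloor$ duels give the counts above and $|w_{i_0}-qi_0|\le\sqrt n$, whence $w_{i_0}>g(i_0)$. Given those duels, $w_t-w_{i_0}$ is binomial. By the de Moivre--Laplace local limit theorem, $w_t=\lfloor g(t)\rfloor+1$ with probability $\Omega(n^{-1/2})$.

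Given this too, the path lies on or above its chord over $[i_0,t]$ with probability at least $1/n$. Indeed, its increments are exchangeable, and their cyclic shift starting where the path is lowest relative to the chord has this property (the rotation argument of \citealp{spitzer}). The chord lies strictly above $g$, because $g$ is convex. Finally, three further losses have probability at least $\frac18$.

\textbf{The Test Fails:} On $F\cap G$, \eqref{eq:cross} with $\iota'\le\iota$ shows that $N(1,3)\le r$ after duel $n-4$. If $N(1,3)<r$, then $u(3,1)\ge\lambda+\Omega(1/L)>u(2,1)$, so actions $1$ and $3$ meet in the next duel. If $N(1,3)=r$, then $N(1,2)=t$. Since $w_{t+3}\le g(t)+1<g(t+3)$, \eqref{eq:cross} with $\iota'\ge\iota$ shows that they meet in one of the last four duels.

In both cases, action $3$ ends with $j$ wins over action $1$, where $1\le j\le4$, and at most $r$ losses to it. Since $4\iota(r+j)\ge(r-2)(r+1)>(r-j)^2$, in episode $k$ we have
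\[
u(3,1)\ge\frac{j}{r+j}+\sqrt{\frac{\iota}{r+j}}>\frac12.
\]
So action $1$ fails to pass with probability $\Omega(\rho^4n^{-5/2})$, which exceeds $S^{-1/2}$. This proves the claim.\qed

\end{document}
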